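# Fixed point iterative methods for nuclear norm minimization with SVDs of fixed accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Goldfarb and Chen proved that their fixed point iteration for nuclear norm regularized least squares converges when every singular value decomposition (SVD) is exact. They left open the convergence of FPCA, their variant with approximate SVDs. We extend their theorem to SVDs whose error does not tend to zero. Let $\nu$ be the shrinkage threshold. Suppose that each SVD has operator norm error at most $\gamma$, and that singular vectors above a level $a\le\nu$ are reused in the next iteration. Then the iterates converge, and the objective value of the limit is within the factor $\max\{1,\sqrt{a^2+\gamma^2}/\nu\}$ of the optimum. This factor is sharp, so optimality is guaranteed exactly when $a^2+\gamma^2\le\nu^2$. Under strict inequality, the sublinear and linear rate bounds of the exact method persist with dimension-free losses. We also show that FPCA need not converge to an optimal solution, and we give two variants that do.

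**Keywords.** Nuclear norm minimization · Fixed point iterative method · Approximate SVD · Subspace recycling · Column sampling

## 1 Introduction

The nuclear norm regularized least squares problem is

$$\min_{X\in\mathbb R^{m\times n}}F(X):=\mu\|X\|_*+f(X),\qquad f(X):=\tfrac12\|\mathcal A(X)-b\|_2^2, \tag{1.1}$$

where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ is a nonzero linear map and $\mu>0$. It is the standard convex model for rank minimization and matrix completion.

Put $g=\nabla f$ and $L=\lambda_{\max}(\mathcal A^*\mathcal A)$. Let $S_\nu$ be the shrinkage operator, which replaces each singular value $\sigma$ by $(\sigma-\nu)_+$. The main theorem of Ma, Goldfarb and Chen [14, Theorem 4] says that for $\tau\in(0,2/L)$ and $\nu=\tau\mu$, the iteration

$$Y^k=X^k-\tau g(X^k),\qquad X^{k+1}=S_\nu(Y^k) \tag{1.2}$$

converges to a solution of (1.1).

The expensive part of (1.2) is the SVD of $Y^k$. The fastest algorithm in [14], FPCA, therefore uses the column sampling SVD of Drineas et al. [8], and its convergence is posed there as an open problem. This paper determines how inaccurate the SVD may be when information is carried from one iteration to the next.

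### 1.1 Connections to inexact proximal methods

Iteration (1.2) is a proximal gradient method. Its objective error is $O(1/k)$ [15], and growth conditions give faster rates [3]. It converges linearly under strict complementarity, by the error bound of Zhou and So [22].

The general theory allows an inexact shrinkage step if the errors are summable [6, 18] or pass a relative error test [19]. In both cases the user must drive the errors to zero. Yao and Kwok [21] follow this route with a warm-started power method. Goldfarb and Ma [10] analyze variants of FPCA with exact truncated SVDs under restricted isometry assumptions. Inexact SVDs in the related singular value thresholding algorithm are studied in [2].

Reusing singular vectors is an established idea. The closest precursor of our scheme is the method proposed and analyzed by Hsieh and Olsen [12]. It works in subspaces spanned by the current factors and the output of a warm-started power method. Hastie et al. [11] interleave subspace iteration with imputation and obtain stationarity guarantees for a factored problem; see [16] for the inner iteration. Feng et al. [9] recycle subspaces in a randomized SVD. For a different class of proximal maps, Chen and Loris [4] show that a fixed number of warm-started inner steps suffices.

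We know of no earlier result that identifies the admissible nonvanishing SVD errors for arbitrary $\mathcal A$, $b$ and $\tau\in(0,2/L)$.

### 1.2 SVDs of fixed accuracy

Our main result, Theorem 1, has three parts.

- With recycling, the iterates converge however inaccurate the SVDs are.
- With error at most $\gamma$ and recycling level $a$, the limit is optimal whenever $a^2+\gamma^2\le\nu^2$.
- Outside this quarter disc, the exact worst-case approximation ratio is $\sqrt{a^2+\gamma^2}/\nu$.

The theorem of [14] is the case $\gamma=0$. We assume no uniqueness, spectral gap, rank bound or isometry property.

Theorem 2 gives explicit rates when $a^2+\gamma^2<\nu^2$, and Theorem 3 applies them to column sampling with a bounded sample size. Theorem 4 needs no accuracy condition at all: two products with the gradient matrix per iteration suffice, using blocks of at most $2\operatorname{rank}(X^k)+1$ vectors.

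### 1.3 Outline and notation

**Outline.** Section 2 defines the iteration, and Section 3 proves the main theorem. Section 4 treats rates. Section 5 discusses FPCA and two convergent variants, and Section 6 concludes.

**Notation.** Throughout, $\tau\in(0,2/L)$, $\nu=\tau\mu$ and $\beta=1-\tau L/2\in(0,1)$. The optimal value and solution set of (1.1) are $F^*$ and $\mathcal X^*$. We write $h(X)=X-\tau g(X)$ and $g^k=g(X^k)$. Column and row spaces are denoted by $\operatorname{col}$ and $\operatorname{row}$, and $e_j$ is a coordinate vector. Singular values are in nonincreasing order and are padded with zeros.

We use the following facts from [14, Theorem 3, Corollary 1, Lemmas 1 and 2]. The matrix $S_\nu(Y)$ minimizes $\nu\|X\|_*+\frac12\|X-Y\|_F^2$. A matrix $X$ is optimal if and only if $X=S_\nu(h(X))$. The map $h$ and all shrinkage operators are nonexpansive in the Frobenius norm.

## 2 Fixed point iterative algorithm with recycling

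Fix a level $a\in[0,\nu]$, a matrix $X^0$ and a subspace $\mathcal V_0\supseteq\operatorname{row}(X^0)$. The iteration is

$$\begin{cases}Y^k=X^k-\tau g^k,\\ \text{choose any subspace }\mathcal U_k\supseteq\operatorname{col}(X^k)+Y^k\mathcal V_k,\\ X^{k+1}=S_\nu(P_kY^k),\qquad \mathcal V_{k+1}=\operatorname{row}\big(S_a(P_kY^k)\big).\end{cases}\tag{2.1}$$

Here $P_k$ is the orthogonal projector onto $\mathcal U_k$. We write $Q_k$ for the orthogonal projector onto $\mathcal V_k$. Since $a\le\nu$, we always have $\operatorname{row}(X^k)\subseteq\mathcal V_k$.

If $H$ is an orthonormal basis of $\mathcal U_k$, the last line of (2.1) needs only the SVD of the smaller matrix $H^\top Y^k$. The right singular vectors with singular values above $a$ are kept for the next step. The choice $\mathcal U_k=\mathbb R^m$ gives (1.2).

**Definition 1.** The *SVD error* at iteration $k$ is

$$\gamma_k:=\|Y^k-P_kY^k\|_2=\tau\|(I-P_k)g^k\|_2 .$$

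We also put

$$s_k=\|X^{k+1}-X^k\|_F,\quad d_k=\tau\big(F(X^k)-F(X^{k+1})\big),\quad M_k(X)=\nu\|X\|_*+\tfrac12\|X-Y^k\|_F^2 .$$

**Lemma 1.** *The matrix $X^{k+1}$ minimizes $M_k$ over $\{X:P_kX=X\}$, and*

$$d_k\ge\beta s_k^2. \tag{2.2}$$

*Moreover, for every $X\in\mathbb R^{m\times n}$,*

$$\tau\big(F(X^k)-F(X)\big)-\tfrac12\|X-X^k\|_F^2\le\frac{3d_k}{2\beta}+M_k(X^{k+1})-M_k(X). \tag{2.3}$$

*Proof.* If $P_kX=X$, then $\|X-Y^k\|_F^2$ and $\|X-P_kY^k\|_F^2$ differ by a constant. The columns of $S_\nu(P_kY^k)$ lie in $\mathcal U_k$, which proves the first claim. Since $P_kX^k=X^k$, strong convexity gives $M_k(X^k)-M_k(X^{k+1})\ge s_k^2/2$.

Expanding $f$ at $X^k$ shows that, for a constant $C_k$,

$$\tau F(X)=M_k(X)+C_k+\tfrac\tau2\|\mathcal A(X-X^k)\|_2^2-\tfrac12\|X-X^k\|_F^2 .$$

Evaluating at $X^k$ and $X^{k+1}$ gives (2.2). Evaluating at $X^{k+1}$ and $X$, and using $\tau L<2$, gives

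$$\tau\big(F(X^{k+1})-F(X)\big)\le M_k(X^{k+1})-M_k(X)+\tfrac12s_k^2+\tfrac12\|X-X^k\|_F^2 .$$

Add $d_k$ to both sides and use $d_k+s_k^2/2\le 3d_k/(2\beta)$. ∎

In particular $\mu\|X^k\|_*\le F(X^0)$, so $\{X^k\}$ and $\{Y^k\}$ are bounded.

## 3 Convergence results

The proof in [14] iterates a single nonexpansive map, and no such map is available for (2.1). We need three lemmas instead.

The first compares a step of (2.1) with a gradient step for the factored objective of Rennie and Srebro [17],

$$\Psi(W,Z)=\tfrac\mu2\big(\|W\|_F^2+\|Z\|_F^2\big)+f(WZ^\top),$$

where $W$ and $Z$ have $\min\{m,n\}$ columns. It then follows the classical Łojasiewicz argument; see [1].

We have $F(WZ^\top)\le\Psi(W,Z)$. Given a compact SVD $X^k=U\Sigma V^\top$, let $W_k=U\Sigma^{1/2}$ and $Z_k=V\Sigma^{1/2}$, padded with zero columns. Then $\Psi(W_k,Z_k)=F(X^k)$.

We will use the following fact for constants $c,s>0$:

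$$0\le x_{k+1}\le x_k-cx_k^{1+s}\ \text{ for all large }k\quad\Longrightarrow\quad x_k=O(k^{-1/s}). \tag{3.1}$$

Indeed, convexity gives $x_{k+1}^{-s}\ge x_k^{-s}+sc$ as long as the terms are positive.

**Lemma 2.** *For every run of (2.1) there is $c_1>0$ with*

$$d_k\ge c_1\|\nabla\Psi(W_k,Z_k)\|_F^2\qquad\text{for all }k. \tag{3.2}$$

*Moreover $\sum_ks_k<\infty$, and the limit $\bar X$ of $\{X^k\}$ satisfies, for some $\omega>0$,*

$$\|X^k-\bar X\|_F=O(k^{-\omega}),\qquad F(X^k)-F(\bar X)=O(k^{-1-2\omega}). \tag{3.3}$$

*Proof.* The gradient of $\Psi$ at $(W_k,Z_k)$ is

$$(G_1,G_2)=\big(\mu W_k+g^kZ_k,\ \mu Z_k+(g^k)^\top W_k\big).$$

Call its norm $\ell_k$. Since $\tau g^k=X^k-Y^k$ and $\operatorname{col}(Z_k)\subseteq\mathcal V_k$, the columns of $G_1$ lie in $\mathcal U_k$. So do the columns of

$$X(t)=(W_k-tG_1)(Z_k-tG_2)^\top .$$

For $t\in[0,1]$, these factors stay in a ball independent of $k$. On that ball $\nabla\Psi$ and $(W,Z)\mapsto WZ^\top$ are Lipschitz. Hence there is $K$, independent of $k$ and $t$, with

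$$\tau F(X(t))+\tfrac12\|X(t)-X^k\|_F^2\le\tau F(X^k)-(\tau t-Kt^2)\ell_k^2 .$$

Lemma 1 gives $M_k(X^{k+1})\le M_k(X(t))$. So (2.3), with a small fixed $t$, proves (3.2).

Let $\bar F=\lim F(X^k)$ and $x_k=\tau(F(X^k)-\bar F)$. If some $x_k$ is zero, the iterates are eventually constant by (2.2). Assume otherwise.

The Łojasiewicz inequality [13] says that near any point $z_0$, a polynomial $\Psi$ satisfies $\|\nabla\Psi\|\ge c|\Psi-\Psi(z_0)|^\theta$ for some $c>0$ and $\theta\in(1/2,1)$. The cluster points of $(W_k,Z_k)$ form a compact set on which $\Psi=\bar F$. Cover this set by finitely many such neighborhoods and take the largest exponent. By (3.2), there is $c_2>0$ such that for all large $k$,

$$x_k-x_{k+1}=d_k\ge c_2^2\,x_k^{2\theta}.$$

Concavity of $x\mapsto x^{1-\theta}$ now gives

$$\sqrt\beta\,s_k\le\sqrt{d_k}\le\frac{x_k-x_{k+1}}{c_2x_k^\theta}\le\frac{x_k^{1-\theta}-x_{k+1}^{1-\theta}}{c_2(1-\theta)} .$$

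Thus $\sum_{j\ge k}s_j=O(x_k^{1-\theta})$. By (3.1), $x_k=O(k^{-1/(2\theta-1)})$. This proves (3.3) with $\omega=(1-\theta)/(2\theta-1)$. ∎

From now on, $\bar g=g(\bar X)$ and $\bar Y=h(\bar X)$.

**Lemma 3.** *The limit satisfies $F(\bar X)\le\max\{1,\|\bar g\|_2/\mu\}\,F^*$.*

*Proof.* By the definition of shrinkage,

$$\langle Y^k-X^{k+1},X^{k+1}\rangle=\langle P_kY^k-X^{k+1},X^{k+1}\rangle=\nu\|X^{k+1}\|_* .$$

In the limit, $-\langle\bar g,\bar X\rangle=\mu\|\bar X\|_*$. For $X^*\in\mathcal X^*$, convexity of $f$ gives

$$F(\bar X)=f(\bar X)-\langle\bar g,\bar X\rangle\le f(X^*)-\langle\bar g,X^*\rangle\le f(X^*)+\|\bar g\|_2\|X^*\|_* .$$

The claim follows because $f\ge0$. ∎

The next lemma shows that recycling turns the SVD error into a multiplicative factor. Its proof is a residual argument in the style of Davis and Kahan [7]. For $\xi>a$ and an SVD $Y^k=\sum_i\sigma_iu_iv_i^\top$, define

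$$E_k(\xi)=\|S_\xi(Y^k)(I-Q_k)\|_F=\Big(\sum_i(\sigma_i-\xi)_+^2\,\|(I-Q_k)v_i\|_2^2\Big)^{1/2}.$$

**Lemma 4.** *If $\sigma_i>a$, then*

$$\|(I-P_k)u_i\|_2\le\frac{\gamma_k}{\sigma_i}\|(I-Q_k)v_i\|_2,\qquad \|(I-Q_{k+1})v_i\|_2\le\frac{\gamma_k^2}{\sigma_i^2-a^2}\|(I-Q_k)v_i\|_2. \tag{3.4}$$

*Consequently, for $\xi>a$,*

$$\|(I-P_k)S_\xi(Y^k)\|_F\le\frac{\gamma_k}{\xi}E_k(\xi),\qquad E_{k+1}(\xi)\le\frac{\gamma_k^2}{\xi^2-a^2}E_k(\xi)+s_k. \tag{3.5}$$

*Proof.* Put $B=P_kY^k$ and $N=(I-P_k)Y^k$. Then $\|N\|_2=\gamma_k$. Also $NQ_k=0$, because $Y^k\mathcal V_k\subseteq\mathcal U_k$. The first inequality in (3.4) follows from

$$\sigma_i(I-P_k)u_i=Nv_i=N(I-Q_k)v_i .$$

Since $(Y^k)^\top Y^k=B^\top B+N^\top N$, we also have

$$(\sigma_i^2I-B^\top B)v_i=N^\top N(I-Q_k)v_i .$$

The matrix $I-Q_{k+1}$ is the spectral projector of $B^\top B$ for $[0,a^2]$. Apply it to both sides. The left side then has norm at least $(\sigma_i^2-a^2)\|(I-Q_{k+1})v_i\|_2$, and the right side has norm at most $\gamma_k^2\|(I-Q_k)v_i\|_2$. This proves (3.4).

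Square (3.4), multiply by $(\sigma_i-\xi)^2$ and sum over the $i$ with $\sigma_i>\xi$. This gives the first inequality in (3.5), together with

$$\|S_\xi(Y^k)(I-Q_{k+1})\|_F\le\frac{\gamma_k^2}{\xi^2-a^2}E_k(\xi).$$

Finally, $\|S_\xi(Y^{k+1})-S_\xi(Y^k)\|_F\le s_k$ by nonexpansiveness. ∎

We can now prove the main result.

**Theorem 1.** *Let $\mu>0$, $\tau\in(0,2/L)$, $a\in[0,\nu]$ and $\gamma\ge0$, and put*

$$\rho=\max\Big\{1,\ \frac{\sqrt{a^2+\gamma^2}}{\nu}\Big\}.$$

*(a) Every sequence generated by (2.1) has finite length and converges to a matrix $\bar X$, at the rates (3.3).*

*(b) Suppose that $\gamma_k\le\gamma$ for all $k$, or merely on arbitrarily long blocks of consecutive iterations. Then $F(\bar X)\le\rho F^*$. In particular, $\bar X\in\mathcal X^*$ if $a^2+\gamma^2\le\nu^2$.*

*(c) For all values of $\mu,\tau,a,\gamma$, no factor smaller than $\rho$ is valid for all instances. This holds even for $3\times2$ matrices with $\gamma_k\le\gamma$ at every iteration.*

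*Proof.* Part (a) is Lemma 2.

(b) Let $\lambda=\rho\nu$. Choose $\xi>\lambda$ so that $\bar Y$ has no singular value in $(\lambda,\xi]$. Then $q=\gamma^2/(\xi^2-a^2)<1$.

For each $j$, let $k_j$ be the last index of a block of $2j+1$ iterations on which $\gamma_k\le\gamma$. Then $k_j-j\ge j$, and $j$ applications of (3.5) give

$$E_{k_j}(\xi)\le q^j\sup_k\|Y^k\|_F+\sum_{k\ge j}s_k\longrightarrow0 .$$

Pass to a subsequence along which $P_{k_j}$ converges to an orthogonal projector $P$. By (2.1) and (3.5),

$$\bar X=S_\nu(P\bar Y),\qquad (I-P)S_\xi(\bar Y)=0 .$$

Split the SVD of $\bar Y$ as $Y_1+Y_2$, where $Y_1$ collects the singular values above $\lambda$. By the choice of $\xi$, we have $\operatorname{col}(Y_1)=\operatorname{col}(S_\xi(\bar Y))$, so $PY_1=Y_1$. Hence $Y_1$ and $PY_2$ have orthogonal column spaces and orthogonal row spaces. It follows that $\bar X=S_\nu(Y_1)+S_\nu(PY_2)$, and

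$$-\tau\bar g=\bar Y-\bar X=T_1+T_2,\qquad T_1=Y_1-S_\nu(Y_1),\quad T_2=Y_2-S_\nu(PY_2).$$

The matrices $T_1$ and $T_2$ also have orthogonal column spaces and orthogonal row spaces, and $\|T_1\|_2\le\nu$.

Write $T_2=\big(PY_2-S_\nu(PY_2)\big)+(I-P)Y_2$. The two summands have orthogonal column spaces, and the first is $PY_2$ with its singular values capped at $\nu$. Therefore

$$T_2^\top T_2\preceq Y_2^\top PY_2+Y_2^\top(I-P)Y_2=Y_2^\top Y_2\preceq\lambda^2I .$$

Thus $\tau\|\bar g\|_2\le\lambda$, and Lemma 3 gives $F(\bar X)\le\rho F^*$.

(c) Only the case $\rho>1$ needs proof, so $\lambda=\sqrt{a^2+\gamma^2}$. Choose $\epsilon>0$ with $\tau\epsilon^2(1+\rho^2)=1$. For $x>0$, take

$$\mathcal A(X)=\epsilon(X_{11}+\rho X_{22}),\qquad b=\epsilon x+\mu/\epsilon,\qquad X^0=xe_1e_1^\top\in\mathbb R^{3\times2},\qquad \mathcal V_0=\mathbb Re_1 .$$

Then $\tau L=1$ and $Y^0=(x+\nu)e_1e_1^\top+\lambda e_2e_2^\top$.

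Let $w=(0,a,\gamma)^\top/\lambda$ and $\mathcal U_0=\operatorname{span}\{e_1,w\}$. This choice is allowed in (2.1), and

$$P_0Y^0=(x+\nu)e_1e_1^\top+a\,we_2^\top,\qquad\gamma_0=\gamma .$$

So $X^1=X^0$ and $\mathcal V_1=\mathcal V_0$. Repeating the choice gives $\bar X=X^0$. Comparison with $(x/\rho)e_2e_2^\top$ shows that

$$\frac{F(\bar X)}{F^*}\ge\frac{\mu x+\mu^2/(2\epsilon^2)}{\mu x/\rho+\mu^2/(2\epsilon^2)},$$

and the right side tends to $\rho$ as $x\to\infty$. ∎

A Monte Carlo SVD may therefore miss its tolerance most of the time.

**Corollary 1.** *Let $a^2+\gamma^2\le\nu^2$. Suppose the $\mathcal U_k$ are random and, conditionally on the past, $\gamma_k\le\gamma$ with probability at least a constant $\pi_0>0$. Then $X^k$ converges almost surely to a point of $\mathcal X^*$.*

*Proof.* Divide the iterations into disjoint blocks of length $j$. Each block meets the tolerance throughout with conditional probability at least $\pi_0^j$, so almost surely some block does. This holds for every $j$, and Theorem 1(b) applies. ∎

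The continuation scheme of [14] uses finitely many values of $\mu$, so these results apply to its last stage.

## 4 Rates of convergence

We allow random subspaces, with $X^0$ and $\mathcal V_0$ fixed. Let $\mathbb E_k$ denote expectation conditional on everything before the choice of $\mathcal U_k$. Deterministic subspaces are a special case. We first bound the error of the shrinkage step.

**Lemma 5.** *Let $\delta\in(0,1)$ and $\xi=(1-\delta/2)\nu>a$. Then*

$$M_k(X^{k+1})-\min M_k\le\frac{\gamma_k^2}{2\delta\nu^2}E_k(\xi)^2 .$$

*Proof.* Let $\hat X=S_\nu(Y^k)$. By Lemma 1 and $\|P_k\hat X\|_*\le\|\hat X\|_*$, the left side is at most

$$\tfrac12\|P_k\hat X-Y^k\|_F^2-\tfrac12\|\hat X-Y^k\|_F^2=\tfrac12\sum_{\sigma_i>\nu}(\sigma_i^2-\nu^2)\|(I-P_k)u_i\|_2^2 .$$

By (3.4), this is at most

$$\frac{\gamma_k^2}2\sum_{\sigma_i>\nu}\Big(1-\frac{\nu^2}{\sigma_i^2}\Big)\|(I-Q_k)v_i\|_2^2 .$$

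For $\sigma>\nu$ we have $(\sigma-\xi)^2\ge4(\sigma-\nu)(\nu-\xi)=2\delta\nu(\sigma-\nu)$. Hence

$$1-\frac{\nu^2}{\sigma^2}\le\frac{2(\sigma-\nu)}\nu\le\frac{(\sigma-\xi)^2}{\delta\nu^2},$$

which proves the lemma. ∎

**Theorem 2.** *Suppose that $\mathbb E_k\gamma_k^4\le\gamma^4$ for all $k$, and that $a^2+\gamma^2\le(1-\delta)^2\nu^2$ for some $\delta\in(0,1)$. Put*

$$\kappa=\frac{\beta\delta^3}{3},\qquad \Gamma=F(X^0)-F^*+\frac{\|Y^0\|_F^2}{2\tau},\qquad R=\max_{F(X)\le F(X^0)}\operatorname{dist}(X,\mathcal X^*).$$

*(a) The limit $\bar X$ is almost surely optimal, and for $k\ge1$,*

$$\mathbb EF(X^k)-F^*\le\max\Big\{\frac{4R^2}{\kappa\tau k},\ \Gamma e^{-\kappa k/4}\Big\}.$$

*(b) Suppose also that $F(X)-F^*\ge\alpha\operatorname{dist}(X,\mathcal X^*)^\eta$ whenever $F(X)\le F(X^0)$, where $\alpha>0$. If $\eta=2$, then*

$$\mathbb EF(X^k)-F^*\le\Gamma\Big(1-\frac\kappa2\min\{1,\tau\alpha\}\Big)^k,$$

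*and $\mathbb E\|X^k-\bar X\|_F$ decays geometrically. If $\eta>2$, then*

$$\mathbb EF(X^k)-F^*=O(k^{-\eta/(\eta-2)}),\qquad \mathbb E\|X^k-\bar X\|_F=O(k^{-1/(\eta-2)}).$$

These are the orders known for the exact iteration [3, 15]. The factor $\kappa$ depends only on $\tau L$ and $\delta$.

*Proof.* Let $\xi=(1-\delta/2)\nu$, $E_k=E_k(\xi)$ and $D_k=\operatorname{dist}(X^k,\mathcal X^*)$. Both $E_k$ and $D_k$ are determined before $\mathcal U_k$ is chosen. Since $a^2+\gamma^2\le\xi^2$,

$$\frac{\gamma^2}{\xi^2-a^2}\le\frac{a^2+\gamma^2}{\xi^2}\le1-\delta .$$

Square the recursion in (3.5), using $(x+y)^2\le x^2/(1-\delta)+y^2/\delta$. With (2.2), this gives

$$\mathbb E_kE_{k+1}^2\le(1-\delta)E_k^2+\frac{\mathbb E_kd_k}{\beta\delta}.$$

Therefore the potential $\Phi_k=\tau(F(X^k)-F^*)+\frac{\beta\delta}2E_k^2$ satisfies

$$\Phi_k-\mathbb E_k\Phi_{k+1}\ge\tfrac12\mathbb E_kd_k+\tfrac{\beta\delta^2}2E_k^2. \tag{4.1}$$

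As in [15], we compare with points on a segment toward the solution set. Let $X^*$ be the solution nearest to $X^k$, and let $t\in[0,1]$. Apply (2.3) with $X=X^k+t(X^*-X^k)$. Convexity, Lemma 5 and $\mathbb E_k\gamma_k^2\le\nu^2$ give

$$t\tau(F(X^k)-F^*)-\tfrac{t^2}2D_k^2\le\frac{3\,\mathbb E_kd_k}{2\beta}+\frac{E_k^2}{2\delta}.$$

Add $t\beta\delta E_k^2/2\le E_k^2/(2\delta)$ and use (4.1):

$$t\Phi_k-\tfrac{t^2}2D_k^2\le\frac{3\,\mathbb E_kd_k}{2\beta}+\frac{E_k^2}\delta\le\frac{\Phi_k-\mathbb E_k\Phi_{k+1}}\kappa .$$

Let $\phi_k=\mathbb E\Phi_k$. This sequence is nonincreasing, and $\phi_0\le\tau\Gamma$. We may assume $R>0$ and $\phi_k>0$, since otherwise the bounds are trivial. If $\mathbb ED_k^2\le B_k$ with $B_k>0$, take expectations and choose $t=\min\{1,\phi_k/B_k\}$. This yields

$$\phi_{k+1}\le\phi_k\Big(1-\frac\kappa2\min\{1,\phi_k/B_k\}\Big). \tag{4.2}$$

(a) Take $B_k=R^2$. Each step either multiplies $\phi$ by at most $e^{-\kappa/2}$ or increases $1/\phi$ by at least $\kappa/(2R^2)$. One of these occurs in at least half of the first $k$ steps, which gives the bound. It follows that $\mathbb EF(\bar X)=F^*$, so $\bar X$ is almost surely optimal.

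(b) By Jensen's inequality we may take $B_k=(\phi_k/(\tau\alpha))^{2/\eta}$. The objective bounds follow from (4.2), together with (3.1) when $\eta>2$. For the iterates, (2.2) gives

$$\mathbb Es_k\le\sqrt{\phi_k/\beta},\qquad \sum_{j=k}^{2k-1}\mathbb Es_j\le\sqrt{k\phi_k/\beta}.$$

Sum the first inequality when $\eta=2$. Sum the second over dyadic blocks when $\eta>2$. ∎

Near a strictly complementary solution, linear convergence needs no assumption on $\gamma_k$.

**Proposition 1.** *Suppose that a run of (2.1) has an optimal limit $\bar X$, and that $\nu$ is not a singular value of $\bar Y$. Then $F(X^k)-F^*$ and $\|X^k-\bar X\|_F$ decay geometrically.*

*Proof.* Let $r=\operatorname{rank}\bar X$. Since $\bar X=S_\nu(\bar Y)$, the hypothesis says that $\sigma_{r+1}(\bar Y)<\nu$. Equivalently, $-\bar g/\mu$ lies in the relative interior of $\partial\|\bar X\|_*$. Under this condition, [22, Proposition 12], applied to $F/\mu$, gives a constant $K$ with

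$$\operatorname{dist}(X,\mathcal X^*)\le K\|X-S_1(X-g(X)/\mu)\|_F\qquad\text{for }X\text{ near }\bar X.$$

If $\Xi\in\partial F(X)$, then $X=S_1(X+(\Xi-g(X))/\mu)$, so the right side is at most $K\|\Xi\|_F/\mu$. By convexity,

$$F(X)-F^*\le K\|\Xi\|_F^2/\mu. \tag{4.3}$$

For large $k$ we have $\sigma_{r+1}(P_kY^k)\le\sigma_{r+1}(Y^k)<\nu$. Since $X^k\to\bar X$, the iterates eventually have rank exactly $r$. If $r=0$, we are done.

Otherwise, write $X^k=U\Sigma V^\top$ and $T=(I-UU^\top)g^k(I-VV^\top)$. Then $\|T\|_2\to\sigma_{r+1}(\bar Y)/\tau<\mu$. So for large $k$,

$$\Xi=g^k+\mu UV^\top-T\in\partial F(X^k).$$

Because $(I-UU^\top)\Xi(I-VV^\top)=0$,

$$\|\Xi\|_F^2\le\|g^kV+\mu U\|_F^2+\|(g^k)^\top U+\mu V\|_F^2\le\frac{\|\nabla\Psi(W_k,Z_k)\|_F^2}{\sigma_r(X^k)} .$$

Now (3.2) and (4.3) give $d_k\ge c\,(F(X^k)-F^*)$ for some $c>0$ and all large $k$. Thus the objective error decays geometrically. By (2.2), so do $s_k$ and its tail sums. ∎

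## 5 Approximate SVD based algorithms

### 5.1 FPCA

In FPCA, the columns of $X^{k+1}$ lie in the span of the sampled columns of $Y^k$. This alone can prevent convergence to a solution, whatever the sampling rule.

**Proposition 2.** *Let $X^*\in\mathcal X^*$ have no zero column, and let $Y^*=h(X^*)$ have rank $n\ge2$. Suppose that for infinitely many $k$, the columns of $X^{k+1}$ lie in the span of at most $n-1$ columns of $h(X^k)$. Then $X^k$ does not converge to $X^*$.*

*Proof.* Assume that $X^k\to X^*$. Some column $j$ is omitted infinitely often. The other columns of $Y^*$ are independent, so the projector onto their span is continuous at $Y^*$. Hence $\operatorname{col}(X^*)$ lies in that span.

From the SVD of $Y^*$ we have $X^*=S_\nu(Y^*)=Y^*T$, where $T=\sum_i(1-\nu/\sigma_i)_+v_iv_i^\top$. Since the columns of $Y^*$ are independent, row $j$ of $T$ vanishes. As $T$ is symmetric, $X^*e_j=Y^*Te_j=0$, a contradiction. ∎

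For example, observe every entry of a matrix $M$ of rank $n\ge2$ with positive entries. Take $\tau=1$ and $\mu<\|M\|_2$. Then $Y^*=M$, and the unique solution is $S_\mu(M)$. It has no zero column, because the leading right singular vector of $M$ is positive.

Uniform sampling of at most $n$ columns with replacement almost surely omits a column infinitely often. So the analogue of [14, Theorem 4] is false for FPCA. This does not conflict with the approximate recovery reported in [14].

### 5.2 Column sampling with recycling

Convergence is restored when the sampled columns are used within (2.1). Let $a=\nu/2$. At iteration $k$, draw $c_k$ independent indices $j_1,\dots,j_{c_k}$ with probabilities $p_j=\|g^ke_j\|_2^2/\|g^k\|_F^2$. If $g^k=0$, draw none. Set

$$\mathcal U_k=\operatorname{col}(X^k)+Y^k\mathcal V_k+\operatorname{span}\{Y^ke_{j_1},\dots,Y^ke_{j_{c_k}}\}. \tag{5.1}$$

**Theorem 3.** *If $c_k\ge64(2+\log m)\|g^k\|_F^2/\mu^2$, then all conclusions of Theorem 2 hold for (5.1), with $\delta=1/4$. In particular, any constant sample size of at least $128(2+\log m)LF(X^0)/\mu^2$ suffices.*

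*Proof.* We use the regularization device from ridge leverage sampling [5]. We also use the following matrix Chernoff bound [20]. If independent positive semidefinite $m\times m$ matrices have norms at most $B$, and their expectations sum to $I$, then their sum dominates $I/2$ except with probability at most $me^{-1/(8B)}$.

Condition on the past. Let $N=\tau g^k$, with columns $n_j$. If $N=0$, then $\gamma_k=0$. Otherwise fix $t\in(0,\|N\|_F]$ and put $H=NN^\top+t^2I$. The matrices

$$\frac1{c_k}H^{-1/2}\Big(\frac{n_{j_i}n_{j_i}^\top}{p_{j_i}}+t^2I\Big)H^{-1/2},\qquad i=1,\dots,c_k,$$

satisfy the hypotheses of the Chernoff bound with $B=2\|N\|_F^2/(c_kt^2)$.

Suppose their sum dominates $I/2$. Every sampled $n_{j_i}$ lies in $\mathcal U_k$, so each unit vector $x\perp\mathcal U_k$ satisfies $t^2\ge\frac12(\|N^\top x\|_2^2+t^2)$. This means that $\gamma_k\le t$. Hence

$$\Pr(\gamma_k>t)\le m\exp\Big(-\frac{c_kt^2}{16\|N\|_F^2}\Big).$$

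The bound also holds for $t>\|N\|_F$, where the probability is zero.

Thus $c_k\gamma_k^2/(16\|N\|_F^2)$ is stochastically dominated by $\log m$ plus a standard exponential variable. Its second moment is at most $(2+\log m)^2$, so $\mathbb E_k\gamma_k^4\le(\nu/2)^4$. Theorem 2 applies with $\gamma=\nu/2$, since $\nu^2/2\le(3\nu/4)^2$. The last claim follows from $\|g^k\|_F^2\le2Lf(X^k)\le2LF(X^0)$. ∎

This sample size does not depend on the target accuracy, but it can exceed $n$ when $\|g^k\|_F/\mu$ is large. The next variant avoids that restriction.

### 5.3 One extra vector

Take $a=\nu$ and $\mathcal V_0=\operatorname{row}(X^0)$, so that $\mathcal V_k=\operatorname{row}(X^k)$ for all $k$. Keep one vector $z_k\in\mathbb R^n$, defined by

$$z_k=\begin{cases}e_j&\text{if }k=i^2\text{ for an integer }i\ge0,\text{ where }j\equiv i \pmod n,\\ (g^{k-1})^\top g^{k-1}z_{k-1}&\text{otherwise.}\end{cases}$$

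Rescaling $z_k$ does not affect the method. Set

$$\mathcal U_k=\operatorname{col}(X^k)+g^k(\mathcal V_k+\mathbb Rz_k). \tag{5.2}$$

This subspace contains $Y^k\mathcal V_k$, as (2.1) requires.

With $r_k=\operatorname{rank}X^k$, an iteration multiplies $g^k$ by one block of $r_k+1$ vectors and $(g^k)^\top$ by one block of at most $2r_k+1$ vectors. The second product also yields $z_{k+1}$. The only SVD is that of a matrix with at most $2r_k+1$ rows, and no error is ever tested.

**Theorem 4.** *For all $\mathcal A$, $b$, $\mu>0$, $X^0$ and $\tau\in(0,2/L)$, the iteration with (5.2) converges to a point $\bar X\in\mathcal X^*$, and $F(X^k)-F^*=O(k^{-1-2\omega})$ for some $\omega>0$. The convergence is geometric if $\nu$ is not a singular value of $h(\bar X)$.*

*Proof.* By Lemmas 2 and 3 and Proposition 1, it suffices to show that $\|\bar g\|_2\le\mu$. From

$$-\tau P_kg^k=(P_kY^k-X^{k+1})+(X^{k+1}-X^k)$$

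we obtain

$$\|P_kg^k\|_2\le\mu+s_k/\tau. \tag{5.3}$$

Suppose that $\|\bar g\|_2>\mu$. Choose $e_j$ not orthogonal to the leading right singular subspace of $\bar g$. By the power method, there is an integer $t\ge0$ such that $w=\bar g(\bar g^\top\bar g)^te_j$ satisfies $\|\bar g^\top w\|_2>\mu\|w\|_2$.

Let $k=i^2+t$, where $i\equiv j\pmod n$ and $i\to\infty$. For large $i$, no restart occurs in $(i^2,k]$. Since the gradients converge to $\bar g$ and $t$ is fixed, $g^kz_k\to w$ along these indices. But $g^kz_k\in\mathcal U_k$, so (5.3) gives $\|\bar g^\top w\|_2\le\mu\|w\|_2$ in the limit. This is a contradiction. ∎

## 6 Conclusions and discussions

With recycling, the convergence theorem of Ma, Goldfarb and Chen holds for SVDs of fixed accuracy, on every instance and over the same range of step sizes. The admissible parameters are exactly those with $a^2+\gamma^2\le\nu^2$. Unmodified FPCA has no such guarantee, while the variants (5.1) and (5.2) converge to optimal solutions.

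Our explicit rates require $a^2+\gamma^2<\nu^2$. On the boundary, and for (5.2), the constants in the rates are not explicit. It remains open whether a dimension-free $O(1/k)$ bound holds in those cases, and whether the factor $\delta^3$ in Theorem 2 can be improved.
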